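# Short Proofs on Laminar Matroid Parity Polytopes and Chvátal–Gomory Cuts

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kaparis, Letchford and Mourtos showed that the matroid parity (MP) polytope of a laminar matroid is affinely congruent to a perfect $b$-matching polytope, and that it is described by bounds, rank constraints and $\{0,\frac12\}$-cuts. They deduced that, for an arbitrary matroid, every non-dominated Chvátal–Gomory cut of the rank relaxation is a $\{0,\frac12\}$-cut from a laminar family of rank constraints. We give short, self-contained proofs of these results. For laminar matroids, one identity between slacks replaces the case analysis of blossom inequalities. For arbitrary matroids, a greedy basis and one rounding step suffice, and the laminar family obtained is a chain. That argument needs no matching theory, uncrossing or linear algebra.

## 1 Introduction

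Lawler [13] introduced the matroid parity (MP) problem as a common generalisation of matching and matroid intersection. Its natural linear relaxation, studied by Vande Vate [16], generalises the fractional matching polytope. For matchings, Edmonds [6] showed that the blossom inequalities turn the relaxation into the integer hull. These inequalities are Chvátal–Gomory (CG) cuts with multipliers $0$ and $\frac12$.

Kaparis, Letchford and Mourtos [12] determined how much of this survives for the MP problem. Their main result has three parts.

- **(A)** For a laminar matroid, the MP polytope is affinely congruent to a perfect $b$-matching polytope.
- **(B)** For a laminar matroid, every non-dominated inequality obtained by projecting a blossom inequality is a $\{0,\frac12\}$-cut. The relaxation and its $\{0,\frac12\}$-cuts describe the MP polytope.
- **(C)** For any matroid, every non-dominated CG-cut of the relaxation is a $\{0,\frac12\}$-cut from a laminar family of rank constraints.

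We prove all three. First, we present the graph of [12] in such a way that every edge variable is visibly a sum of slacks of the original constraints. Second, we use this property to project all blossom inequalities at once. Third, we prove (C) directly, with a chain as the laminar family and without using (A) or (B). The separate results of [12] on coefficient sizes and integrality gaps are not treated here.

Section 2 reviews the literature, and Sections 3, 4 and 5 prove (A), (B) and (C), respectively. Section 4 includes a proof of Edmonds' description of the perfect $b$-matching polytope, which is only cited in [12]. Thus we assume nothing beyond elementary facts about graphs, matroids and polytopes.

For a graph $G=(V,E)$ and $H\subseteq V$, we write $\delta(H)$ for the set of edges leaving $H$ and $E(H)$ for the set of edges inside $H$. We abbreviate $\sum_{i\in S}x_i$ to $x(S)$, and write $cy$ for the inner product of $c$ and $y$. The *slack* of $cy\le\beta$ is the affine function $\beta-cy$. A *sum* of inequalities or slacks may be empty and may repeat terms.

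## 2 Literature Review

### 2.1 Matroid parity

Let $M$ be a matroid with finite ground set $F$ and rank function $r$. Let $\mathcal L$ be a partition of $F$ into pairs, called *lines*. The MP problem asks for a set of lines of maximum size, or weight, whose union is independent.

A family $\mathcal F$ of non-empty subsets of $F$ is *laminar* if any two members are nested or disjoint. It is a *chain* if any two are nested. The matroid is *laminar* if, for some laminar family $\mathcal F$ and positive integers $u_S$, its independent sets are the sets $I$ with $|I\cap S|\le u_S$ for all $S\in\mathcal F$. Every independent set $I$ satisfies $|I\cap S|\le r(S)\le u_S$, so we may take $u_S=r(S)$.

### 2.2 Polytopes

For $S\subseteq F$, let $a_S\in\mathbb Z^{\mathcal L}$ have entries $|S\cap\ell|$. The *fractional MP polytope* $P$ is defined by the *projected rank inequalities* and non-negativity:

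$$a_Sy\le r(S)\qquad(S\subseteq F),\tag{1}$$

$$-y_\ell\le 0\qquad(\ell\in\mathcal L).\tag{2}$$

We call (1) and (2) the *basic* inequalities. Upper bounds need not be listed, since (1) for a singleton $\{e\}\subset\ell$ gives $y_\ell\le r(\{e\})\le1$. The integral points of $P$ are the incidence vectors of the feasible sets of lines. Their convex hull $P_I$ is the *MP polytope*.

Now let $G=(V,E)$ be a loopless graph, possibly with parallel edges, with *demands* $b\in\mathbb Z_+^V$. A *perfect $b$-matching* is an integral solution of

$$x\ge0,\qquad x(\delta(v))=b_v\quad(v\in V).\tag{3}$$

The convex hull of these solutions is the *perfect $b$-matching polytope*. Adding the degree equations over a node set $H$ gives

$$x(\delta(H))=b(H)-2x(E(H)).\tag{4}$$

Call $H$ *odd* if $b(H)$ is odd. The *blossom inequality* of an odd set $H$ is

$$x(E(H))\le\lfloor b(H)/2\rfloor.\tag{5}$$

By (4), it is equivalent to $x(\delta(H))\ge1$, and every perfect $b$-matching satisfies it.

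### 2.3 Chvátal–Gomory cuts

Suppose that $cy\le\beta$ is a non-negative combination of basic inequalities and that $c$ is integral. Then $cy\le\lfloor\beta\rfloor$ is a *CG-cut*. It is a *$\{0,\frac12\}$-cut* if every multiplier is $0$ or $\frac12$ [4]. It comes *from* a family of sets if that family contains every $S$ with a positive multiplier in (1).

Adding all CG-cuts to $P$ gives the *elementary closure* $P_1$. Adding only the $\{0,\frac12\}$-cuts gives $P_{1/2}$. Clearly $P_I\subseteq P_1\subseteq P_{1/2}$. An inequality is *dominated* if it arises from a different cut by adding basic inequalities, raising the right-hand side, or both.

### 2.4 Earlier proofs and related ideas

In the preprint version of [12], (A) is Corollary 2, (B) is Theorem 2 with Corollary 3, and (C) is Theorem 3 with Corollary 4. To prove (B), the authors derive three necessary conditions on facet-defining blossoms and then eliminate the auxiliary variables class by class. To prove (C), they uncross the multipliers and apply (B).

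They also note that $P_1=P_{1/2}$ follows from the total dual half-integrality theorem of Gijswijt and Pap [9]. That is the shortest earlier route to (C) that we know. Its proof selects an optimal dual solution by a potential function and shows by uncrossing that the support is a chain. It then transforms the constraint matrix of the chain and proves by induction that its non-singular submatrices have half-integral inverses. Section 5 needs none of these steps.

General results related to (B) are known for binet and 2-regular matrices [1, 2]; see Del Pia [5] for a recent account. We do not use them.

Our ingredients have the following sources.

- The graph in Section 3 is that of [12], with a triangle added.
- Reading a $\{0,\frac12\}$-cut as a statement about a sum of slacks is standard [4, 5], as is Lemma 1.
- The proof of Lemma 2 is Schrijver's shrinking argument [14], written for general demands.
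- Certifying a greedy basis by a chain goes back to Edmonds [7]. Putting the dual weights on elements is in the spirit of Frank's weight splitting [8].
- Rounding with a common threshold was used to prove integrality by Bertsimas, Teo and Vohra [3], and half-integrality by Teo and Sethuraman [15]. Closely related half-integrality arguments for submodular covering problems appear in [10, 11].

Our contribution is the way these ideas are used in the proofs of Theorems 2 and 3.

## 3 Laminar MP as a Perfect $b$-Matching Problem

In this section and the next, $M$ is laminar with family $\mathcal F$. Then $P_I$ is the convex hull of the integral solutions of

$$0\le y_\ell\le1\quad(\ell\in\mathcal L),\qquad a_Sy\le r(S)\quad(S\in\mathcal F).\tag{6}$$

All these inequalities are basic, because singletons have rank one.

We build a graph $G$ with the following nodes:

- each element $e\in F$, with demand $1$;
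- two nodes $S^-$ and $S^+$ for each $S\in\mathcal F$, both with demand $r(S)$;
- three nodes $\rho,\sigma,\tau$, with demands $2|\mathcal L|$, $|\mathcal L|$, $|\mathcal L|$.

For $e\in F$, let $\pi(e)=S^-$, where $S$ is the smallest member of $\mathcal F$ containing $e$. For $T\in\mathcal F$, let $\pi(T)=S^-$, where $S$ is the smallest member properly containing $T$. In either case, use $\rho$ if there is no such $S$. The table lists the edges of $G$ and defines an affine map $\phi:\mathbb R^{\mathcal L}\to\mathbb R^E$.

| End-nodes | One edge for each | Entry of $\phi(y)$ |
|---|---|---|
| $e,\ f$ | line $\ell=\{e,f\}$ | $1-y_\ell$ |
| $e,\ \pi(e)$ | line $\ell$ and $e\in\ell$ | $y_\ell$ |
| $S^-,\ S^+$ | $S\in\mathcal F$ | $r(S)-a_Sy$ |
| $S^+,\ \pi(S)$ | $S\in\mathcal F$ | $a_Sy$ |
| $\rho,\ v$ | $v\in\{\sigma,\tau\}$ | $\sum_\ell(1-y_\ell)$ |
| $\sigma,\ \tau$ | (single edge) | $\sum_\ell y_\ell$ |

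The last column shows the property on which we rely:

> $(*)$ Every entry of $\phi(y)$ is a sum of slacks of (6), and every slack of (6) is itself an entry.

**Theorem 1.** *If $M$ is laminar, then $\phi$ is an affine bijection from $P_I$ onto the perfect $b$-matching polytope of $G$.*

**Proof.** We solve the degree equations, writing $1-y_\ell$ for the value on the edge joining the two elements of $\ell$. The equation at $e\in\ell$ puts $y_\ell$ on the edge from $e$ to $\pi(e)$.

Take the sets $S\in\mathcal F$ in order of increasing size. The elements and sets that $\pi$ maps to $S^-$ partition $S$, so their edges to $S^-$ carry $a_Sy$ in total. The equations at $S^-$ and $S^+$ then give the third and fourth rows of the table. In the same way, the edges reaching $\rho$ from outside the triangle carry $a_Fy=2y(\mathcal L)$. The equations at $\rho,\sigma,\tau$ then have the last two rows as their unique solution.

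Thus $\phi$ is a bijection from $\mathbb R^{\mathcal L}$ onto the solution set of the degree equations. The vector $\phi(y)$ is integral exactly when $y$ is. By $(*)$, it is non-negative exactly when $y$ satisfies (6). Taking convex hulls completes the proof. □

This proves (A). Since $G$ has $|F|+2|\mathcal F|+3$ nodes, it is also a polynomial reduction of laminar MP to perfect $b$-matching. Omitting the triangle and its three equations gives the integer program of [12, Theorem 1].

## 4 Describing the Laminar MP Polytope

We begin with an observation that holds for any matroid.

**Lemma 1.** *Let $c$ be integral, and let $2cy\le\gamma$ be a sum of basic inequalities. Then $cy\le\lfloor\gamma/2\rfloor$ is the sum of one $\{0,\frac12\}$-cut and some basic inequalities. Only inequalities from the given sum are used.*

**Proof.** Pair off equal terms. This writes the given sum as twice a sum $c'y\le\gamma'$, plus a sum of distinct inequalities. The latter is $2(c-c')y\le\gamma-2\gamma'$, so it yields the $\{0,\frac12\}$-cut $(c-c')y\le\lfloor\gamma/2\rfloor-\gamma'$. Add $c'y\le\gamma'$ to this cut. □

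A *projected blossom inequality* is the result of substituting $x=\phi(y)$ in a blossom inequality (5) of $G$.

**Theorem 2.** *If $M$ is laminar, then every projected blossom inequality is the sum of one $\{0,\frac12\}$-cut of (6) and some inequalities of (6). In particular, every non-dominated one is a $\{0,\frac12\}$-cut.*

**Proof.** Let $H$ be odd and put $x=\phi(y)$. Write $x(E(H))=cy+d$, with $c$ and $d$ integral, and let $\gamma=b(H)-2d$. The projected blossom inequality is then $cy\le\lfloor\gamma/2\rfloor$. By (4),

$$\gamma-2cy=x(\delta(H))\qquad\text{for all }y.$$

By $(*)$, the right-hand side is a sum of slacks of (6). Hence $2cy\le\gamma$ is a sum of inequalities of (6), and Lemma 1 applies. □

To see that no further inequalities are needed, we use Edmonds' theorem.

**Lemma 2** (Edmonds [6])**.** *For any loopless graph and any $b\in\mathbb Z_+^V$, the perfect $b$-matching polytope is described by (3) and the inequalities $x(\delta(H))\ge1$ for odd $H\subseteq V$.*

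**Proof.** The system is valid and defines a bounded set. We show by induction on $|V|$ that each of its extreme points $x$ is integral. Since $\delta(V)$ is empty, $b(V)$ is even, so complements of odd sets are odd.

*Case 1: $x(\delta(H))=1$ for some odd $H$ with $2\le|H|\le|V|-2$.* Shrink $H$ to one node of demand $1$, deleting $E(H)$. Each odd set of the new graph corresponds to an odd set of the old one with the same cut. So, by induction, the restriction of $x$ is a convex combination of perfect $b$-matchings of the new graph. Each of them uses exactly one edge of $\delta(H)$, and those using the edge $g$ have total weight $x_g$. Shrinking $V\setminus H$ instead gives a second such combination.

Whenever a term of weight $\alpha>0$ in the first combination and a term of weight $\alpha'>0$ in the second use the same $g\in\delta(H)$, glue them along $g$ and give the result weight $\alpha\alpha'/x_g$. Every original term keeps its total weight. This expresses $x$ as a convex combination of perfect $b$-matchings. Being extreme, $x$ is one of them.

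*Case 2: there is no such $H$.* The inequalities with $|H|=1$ or $|H|=|V|-1$ follow from (3), and the others are strict at $x$. Hence $x$ is an extreme point of (3), and the edges in its support have linearly independent incidence vectors.

Suppose that some component of the support, with node set $K$, contains a fractional edge. By independence, this component has at most $|K|$ edges and no even cycle. So it has at most one cycle, and that cycle is odd. No node meets exactly one fractional edge, so the fractional edges of the component form precisely this cycle. Consecutive values on the cycle have an integral sum. Since the cycle is odd, all their fractional parts equal $\frac12$. Thus $b(K)=2x(E(K))$ is odd while $x(\delta(K))=0$, a contradiction. □

**Corollary 1.** *If $M$ is laminar, then $P_I$ is described by (6) and the projected blossom inequalities, and also by (6) and its $\{0,\frac12\}$-cuts. Hence $P_I=P_1=P_{1/2}$.*

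**Proof.** The first description follows from Theorem 1, $(*)$ and Lemma 2. The second follows from the first by Theorem 2, because $\{0,\frac12\}$-cuts are valid for $P_I$. It gives $P_{1/2}\subseteq P_I$. □

This completes the proof of (B).

## 5 Chvátal–Gomory Cuts for Arbitrary Matroids

Now let $M$ be any matroid. Of the preceding results we use only Lemma 1. The idea is to move the multipliers of a cut from sets to elements, round them there, and read off the level sets.

**Theorem 3.** *Let $c$ be integral, and let $cy\le\beta$ be a non-negative combination of basic inequalities. Then, for some integer $\gamma\le2\beta$, the inequality $2cy\le\gamma$ is a sum of basic inequalities in which the sets $S$ form a chain.*

**Proof.** Let $\lambda_S$ be the multipliers of (1), and put $p_e=\sum_{S\ni e}\lambda_S$ for $e\in F$. Then $p(X)=\sum_S\lambda_S|S\cap X|$ for every $X\subseteq F$. Hence $p(\ell)\ge c_\ell$ for every line $\ell$, and $p(B)\le\sum_S\lambda_Sr(S)=\beta$ for every independent set $B$.

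List $F$ in order of non-increasing $p_e$. Construct $B$ greedily, by scanning the list and keeping each element that preserves independence. For every initial segment $S$ of the list, $B\cap S$ is a maximal independent subset of $S$, so

$$|B\cap S|=r(S).\tag{7}$$

For $\theta\in[0,1)$, define

$$m_e=\lfloor p_e+\theta\rfloor+\lceil p_e-\theta\rceil\qquad(e\in F).$$

These integers are non-negative and non-increasing along the list. For a line $\ell=\{e,f\}$, the integer $\lfloor p_e+\theta\rfloor+\lceil p_f-\theta\rceil$ exceeds $p(\ell)-1$, so it is at least $c_\ell$. The same holds with $e$ and $f$ exchanged, and therefore $m(\ell)\ge2c_\ell$. If $\theta$ is uniformly distributed, each of the two terms of $m_e$ has mean $p_e$. We can therefore fix $\theta$ so that

$$\gamma:=m(B)\le2p(B)\le2\beta.$$

The sets $S_k=\{e:m_e\ge k\}$, for $k=1,\dots,\max_em_e$, are initial segments, so they form a chain. Add their inequalities (1), one for each $k$. The coefficient of $y_\ell$ is $\sum_k|S_k\cap\ell|=m(\ell)$. By (7), the right-hand side is $\sum_k|S_k\cap B|=m(B)=\gamma$. Adding $m(\ell)-2c_\ell$ copies of (2) for each line $\ell$ gives $2cy\le\gamma$. □

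**Corollary 2.** *Let $M$ be any matroid and $\mathcal L$ any partition of its ground set into lines.*

1. *Every CG-cut is either a $\{0,\frac12\}$-cut from a chain or is dominated by one.*
2. *$P_1=P_{1/2}$, and every facet of $P_1$ is defined by a basic inequality or by a $\{0,\frac12\}$-cut from a chain.*
3. *Every CG-cut that defines a facet of $P_1$ can itself be derived from a chain, with half-integral multipliers.*

**Proof.** Given a CG-cut $cy\le\lfloor\beta\rfloor$, take $\gamma$ from Theorem 3. Then $\lfloor\gamma/2\rfloor\le\lfloor\beta\rfloor$, and Lemma 1 gives the first statement. Hence the basic inequalities and the finitely many $\{0,\frac12\}$-cuts from chains describe $P_1$, which gives the second. If the given cut defines a facet, it is tight at some point of $P_1$. That point also satisfies the CG-cut $cy\le\lfloor\gamma/2\rfloor$, so the two cuts coincide. This gives the third. □

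Since chains are laminar, this proves (C).

**Example 1.** Take the lines $\{1,2\},\{3,4\},\{5,6\}$, and allow at most one element from each of $\{2,3\},\{4,5\},\{6,1\}$. Put multipliers $\frac35,\frac35,\frac25$ on these three sets and $\frac15$ on $-y_{\{3,4\}}\le0$. This gives $y(\mathcal L)\le\frac85$, and so the CG-cut $y(\mathcal L)\le1$. In the proof of Theorem 3 we may take $B=\{2,4,6\}$ and $\theta=0$. Every $m_e$ is then $1$, and the chain consists of $F$ alone. Its inequality is $2y(\mathcal L)\le3$, whose $\{0,\frac12\}$-cut is the cut we started from. □

Finally, applying Theorem 3 to an optimal dual solution shows that the system (1), (2) is totally dual half-integral. This is the theorem of Gijswijt and Pap [9] in the case where the lines are disjoint pairs. Their theorem also covers lines that are arbitrary sets of rank one or two, and it would be interesting to know whether uncrossing can be avoided there as well.
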